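# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR BOUNDARY CONTROL PROBLEMS WITH CONVEX COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu's maximum principle for convex boundary-distributed control problems in reflexive Banach spaces is proved under its original hypotheses, without approximating the control problem. The dual arc is read off from one subgradient of a value function. A single minimax lemma accounts both for the existence of this subgradient and for its integrability.

## 1. INTRODUCTION

Theorem 1 of Barbu [2] characterizes the optimal pairs of a convex problem of Bolza governed by a boundary control system of Fattorini's type [7]. The spaces are reflexive and, like their duals, strictly convex, but they need not be separable. The cost may be nonsmooth and may take the value $+\infty$, subject to a local bound in the state variable and an interiority condition at the final time.

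The proof in [2] uses the method of [1] and [3, Chapter IV]. The cost is regularized and the solutions of the regularized problems are shown to converge. Their dual arcs are estimated at the final time, with reference to earlier papers, and then on successive subintervals. Finally, the vector-valued Dunford–Pettis criterion permits a passage to the limit. We know of no other proof in this generality.

The proof below needs none of these steps. We perturb the state inside the cost and take a subgradient of the resulting value function. This scheme is due to Rockafellar [10], [11], who carried it out in finite dimensions. It raises two difficulties: the value function must be bounded above near the origin, and its subgradient, a functional on $L^\infty$, must be an integrable function. In finite dimensions such a bound can be obtained by interpolating a feedback law between the vertices of a simplex and solving a differential equation, as Pennanen and Perkkiö do in [9, Theorem 3.1], following Rockafellar. That construction is not available in our spaces. Neither is the direct use of the sum rule made by Faggian [6] for costs $g(y)+h(u)$ with differentiable $g$.

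Our contribution is Lemma 2, which settles both difficulties by one application of Fenchel's theorem. The only other lemma is Rockafellar's formula for the conjugate of an integral functional [12]. We prove it from the measurability hypothesis of [2], so that separability is not needed (see [8] for other nonseparable versions).

We use the following notation and textbook facts. For 2°–4° see [3] and [13], and for 5° see [5].

1° All spaces are real, and "measurable" means strongly Lebesgue measurable. We abbreviate $L^s(0,T;X)$ and $C([0,T];X)$ to $L^s(X)$ and $C(X)$. The exponent conjugate to $s$ is $s'$. Integrals without limits are over $[0,T]$. The conjugate and the subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$.

2° Let $X$ be reflexive, with $X$ and $X^*$ strictly convex. The duality mapping $G:X\to X^*$ is the Gâteaux derivative of $|x|^2/2$. It is bijective, and $G$, $G^{-1}$ are demicontinuous (norm-to-weak continuous). If $\varphi$ is proper, convex and lower semicontinuous and $\mu>0$, then $\varphi+|\cdot-x|^2/(2\mu)$ has a unique minimizer $J_\mu x$, demicontinuous in $x$. The minimum value $\varphi_\mu(x)$ is convex in $x$, has Gâteaux derivative $\mu^{-1}G(x-J_\mu x)$, and tends to $\varphi(x)$ as $\mu\to0$.

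3° If $\varphi$ is proper, convex and lower semicontinuous on a reflexive space $Y$, and $M\subset Y$ is nonempty, convex and weakly compact, then
$$\min_M\varphi=\sup_{\xi\in Y^*}\Big\{\min_{x\in M}\xi(x)-\varphi^*(\xi)\Big\}.$$
This is Fenchel's duality theorem for $\varphi^*$ and the continuous concave function $\xi\mapsto\min_M\xi$.

4° A convex function on a Banach space which is finite at a point and bounded above near it has a subgradient there.

5° An a.e. weak limit of a sequence of measurable functions is measurable. If $X$ is reflexive and $1\le s<\infty$, the dual of $L^s(X)$ is $L^{s'}(X^*)$, and this holds over any finite measure.

## 2. THE CONTROL SYSTEM AND ITS ADJOINT

Let $E$ and $U$ be reflexive Banach spaces such that $E,E^*,U,U^*$ are strictly convex. We write $|\cdot|$, $(\cdot,\cdot)$ for the norms and pairing of $E,E^*$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for those of $U,U^*$. The duality mapping of $U$ is $\Xi$.

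Fix $1<p<\infty$, a function $f\in L^1(E)$ and a bounded operator $\Lambda:U\to E$. Let $A$ generate a strongly continuous semigroup $S(t)$ on $E$, and put $\Pi=A-\chi_0$, with $\chi_0$ in the resolvent set of $A$.

**Assumption (K).** For $0<t\le T$ the range of $S(t)\Lambda$ lies in $D(A)$, and $K(t)=\Pi S(t)\Lambda$ satisfies $\|K(t)\|\le\zeta(t)$ a.e., where $\zeta\in L^{p'}(0,T)$.

This covers the systems of [2], namely
$$y'=\sigma y+B_1u_1+f,\qquad \tau y=B_2u_2,\qquad u=(u_1,u_2)\in U.$$
There $A$ is the restriction of $\sigma$ to the kernel of $\tau$, and $B_2=\tau B$. The operators $B_1$, $B$, $\sigma B$ are bounded, and $\|AS(t)B\|$ has a majorant in $L^r(0,T)$ for some $r>p'$. With $\Lambda u=\Pi^{-1}(B_1u_1+\sigma Bu_2-\chi_0Bu_2)-Bu_2$ one finds
$$K(t)u=S(t)(B_1u_1+\sigma Bu_2)-AS(t)Bu_2,$$
so (K) holds.

By reflexivity $S^*$ is strongly continuous. Since $K(t+s)=S(s)K(t)$, both $K$ and $K^*$ are strongly continuous for $t>0$. Put
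$$\mathcal Ku(t)=\int_0^tK(t-s)u(s)\,ds.$$
Hölder's inequality and the continuity of translations in $L^p(U)$ show that $\mathcal K:L^p(U)\to C(E)$ is bounded. The state with initial value $a\in E$ and control $u\in L^p(U)$ is
$$y_{a,u}(t)=S(t)a+\mathcal Ku(t)+\int_0^tS(t-s)f(s)\,ds.\tag{2.1}$$
This is equation (4.1)′ of [2]. The pairs $(y_{a,u},u)$ are called *admissible*.

Given $p_T\in E^*$ and $q_0\in L^1(E^*)$, the mild solution $p_0\in C(E^*)$ of $p_0'=-A^*p_0+q_0$, $p_0(T)=p_T$, is
$$p_0(t)=S^*(T-t)p_T-\int_t^TS^*(s-t)q_0(s)\,ds.\tag{2.2}$$
Its values need not lie in $D(A^*)$. As in [2, (5.10)], $\Lambda^*\Pi^*S^*(t)$ is understood as the bounded operator $K(t)^*$, so that
$$\Lambda^*\Pi^*p_0(t)=K(T-t)^*p_T-\int_t^TK(s-t)^*q_0(s)\,ds\quad\text{a.e.}\tag{2.3}$$

To specify a domain, let $R_n=n(n-A^*)^{-1}$ and extend $\Lambda^*\Pi^*$ from $D(A^*)$ by $\Lambda^*\Pi^*e=\lim_n\Lambda^*\Pi^*R_ne$, wherever the limit exists (the extension used by Weiss [14]). We have $\Lambda^*\Pi^*R_nS^*(t)=K(t)^*R_n$, and $R_n$ tends strongly to the identity. Dominated convergence therefore gives (2.3) at each $t<T$ with $\int_t^T\zeta(s-t)|q_0(s)|\,ds<\infty$. By Young's inequality this is so a.e., and the right side of (2.3) lies in $L^{p'}(U^*)$. Thus every function (2.2) belongs to $L^{p'}(D(\Lambda^*\Pi^*))$, the domain carrying the graph norm.

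For $d=S(\cdot)a+\mathcal Kv$, with $a\in E$ and $v\in L^p(U)$, Fubini's theorem gives
$$(p_T,d(T))-\int(q_0,d)\,dt=(p_0(0),a)+\int\langle\Lambda^*\Pi^*p_0,v\rangle\,dt.\tag{2.4}$$

## 3. THE CONVEX CONTROL PROBLEM

The problem is to minimize, over admissible pairs,
$$I(y,u)+\ell(y(0),y(T)),\qquad I(y,u)=\int L(t,y(t),u(t))\,dt.\tag{P}$$

Give $X=E\times U$ the norm $(|y|^2+\|u\|^2)^{1/2}$. For $x=(y,u)$ and $\xi=(q,w)\in X^*$ write $\xi\cdot x=(q,y)+\langle w,u\rangle$. The symbols $L^*$, $\partial L$, $L_\mu$ and $J_\mu(t,\cdot)$ refer to the function $L(t,\cdot)$ on $X$.

**(A)** The functions $L(t,\cdot)$ on $X$ and $\ell$ on $E\times E$ are convex and lower semicontinuous, with values in $]-\infty,+\infty]$. Moreover:

(a) $L(\cdot,x)$ and $J_\mu(\cdot,x)$ are measurable for all $x\in X$ and $\mu>0$.

(b) For some $r_0\in L^2(E^*)$, $s_0\in L^\infty(U^*)$ and $g_0\in L^1(0,T)$,
$$L(t,y,u)\ge(r_0(t),y)+\langle s_0(t),u\rangle+g_0(t)\quad\text{on }X,\text{ for a.e. }t.$$

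(c) Every point of $E$ has a neighbourhood $\mathcal O$ for which there are $\alpha\in L^1(0,T)$, $\beta\in L^p(0,T)$ and a map $\Sigma:[0,T]\times\mathcal O\to U$ such that, for each $y\in\mathcal O$,
$$L(t,y,\Sigma(t,y))\le\alpha(t),\qquad\|\Sigma(t,y)\|\le\beta(t)\quad\text{a.e.}$$

In [2] the function $\alpha$ is required to lie in the smaller space $L^{p'}(0,T)$. No measurability of $\Sigma$ is assumed. By (c), $L(t,\cdot)$ is proper for a.e. $t$.

Let $C_L$ be the set of end points $(y(0),y(T))$ of admissible pairs with $L(\cdot,y,u)\in L^1(0,T)$, and let $D(\ell)=\{\ell<\infty\}$.

**(B)** For some $(y_1,y_2)\in C_L\cap D(\ell)$, either
$$y_2\in\operatorname{int}\{b:(y_1,b)\in D(\ell)\}\tag{3.1}$$
or
$$y_2\in\operatorname{int}\{b:(y_1,b)\in C_L\}.\tag{3.2}$$

**THEOREM 1** (Barbu). *In the setting of Section 2, assume* (K), (A) *and* (B). *An admissible pair $(y_0,u_0)$ is optimal in* (P) *if and only if there are $p_0\in C(E^*)\cap L^{p'}(D(\Lambda^*\Pi^*))$ and $q_0\in L^1(E^*)$ such that*
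$$p_0'=-A^*p_0+q_0\quad\text{in the sense of (2.2)},\tag{3.3}$$
$$(q_0(t),\Lambda^*\Pi^*p_0(t))\in\partial L(t,y_0(t),u_0(t))\quad\text{a.e.},\tag{3.4}$$
$$(p_0(0),-p_0(T))\in\partial\ell(y_0(0),y_0(T)).\tag{3.5}$$

## 4. PROOF OF THEOREM 1

We begin with the conjugate formula, which is in [12] for normal integrands on separable reflexive spaces. The mappings $J_\mu$ enter only here, because hypothesis (a) is expressed through them.

**LEMMA 1.** *The function $L(t,x(t))$ is measurable for every measurable $x(\cdot)$. For $\xi\in L^1(E^*)\times L^{p'}(U^*)$, the function $L^*(t,\xi(t))$ is measurable and*
$$\sup_{x\in L^\infty(E)\times L^p(U)}\Big\{\int\xi\cdot x\,dt-I(x)\Big\}=\int L^*(t,\xi(t))\,dt.\tag{4.1}$$

*Proof.* Approximation by simple functions, together with (a), 2° and 5°, shows that $J_\mu(t,\cdot)$, $G$ and $G^{-1}$ carry measurable functions to measurable functions. By (B) there is $\bar x\in C(E)\times L^p(U)$ with $L(\cdot,\bar x)$ integrable. For $x_s=\bar x+s(x-\bar x)$ we have
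$$L_\mu(t,x)-L_\mu(t,\bar x)=\mu^{-1}\int_0^1G(x_s-J_\mu(t,x_s))\cdot(x-\bar x)\,ds.$$
This is measurable in $t$, being a limit of Riemann sums. Letting $\mu\to0$ proves the first assertion.

Put $e=G^{-1}\xi$ and $x_n(t)=J_n(t,ne(t))$. For fixed $t$, the point $x_n$ minimizes $L(t,\cdot)+\psi_n$, where
$$\psi_n(x)=\tfrac n2\big(|e-x/n|^2-|e|^2\big).$$
These difference quotients decrease to $-\xi\cdot x$. Hence, for every $x\in X$,
$$\gamma_n:=\xi\cdot x_n-L(t,x_n)\ \ge\ -\psi_n(x)-L(t,x)\ \longrightarrow\ \xi\cdot x-L(t,x).$$
So the measurable functions $\gamma_n\le L^*(t,\xi)$ converge a.e. to $L^*(t,\xi)$.

Let $\bar\gamma=\xi\cdot\bar x-L(t,\bar x)\in L^1(0,T)$. Test the supremum in (4.1) with the function equal to $x_n$ on $\{\gamma_n\ge\bar\gamma,\ |x_n|\le j\}$ and to $\bar x$ elsewhere. Letting $j\to\infty$, we see that the supremum is at least $\int\max(\gamma_n,\bar\gamma)\,dt$. Fatou's lemma gives "$\ge$" in (4.1), and "$\le$" follows from the definition of $L^*$. ∎

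By (b), (B) and Fatou's lemma, $I$ is proper, convex and lower semicontinuous on the reflexive space $Y=L^2(E)\times L^p(U)$.

The next lemma says that a displacement of the state can be compensated by a proportional change of the control, at proportional cost. The displacement is allowed to depend on that change of control. The proportionality comes from convexity, as in [9, proof of Theorem 3.1].

**LEMMA 2.** *Let $x_0=(y_0,u_0)\in C(E)\times L^p(U)$ and $I(x_0)<\infty$. There are $\rho>0$ and nonnegative $\alpha_0\in L^1(0,T)$, $\beta_0\in L^p(0,T)$ with the following property. Let $\theta:[0,T]\to[0,1]$ be measurable, put*
$$N=\{v\in L^p(U):\|v(t)\|\le\theta(t)\beta_0(t)\ \text{a.e.}\},$$
*and let $Z:L^p(U)\to L^\infty(E)$ be a continuous affine map with $|Zv(t)|\le\rho\theta(t)$ a.e. for every $v\in N$. Then some $v\in N$ satisfies*
$$I(y_0+Zv,u_0+v)\le I(x_0)+\int\theta\alpha_0\,dt.\tag{4.2}$$

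*Proof.* Cover the compact set $y_0([0,T])$ by finitely many open neighbourhoods from (c), and take the maxima of the corresponding bounds. Then (c) holds with a single pair $\alpha,\beta$ on $\mathcal O=y_0([0,T])+\{|e|\le\rho\}$, for some $\rho>0$. Set
$$\alpha_0=|\alpha-L(\cdot,x_0)|,\qquad\beta_0=\beta+\|u_0\|.$$

Fix $\xi=(q,w)\in Y^*$. For $y\in\mathcal O$, (c) gives $L^*(t,\xi)\ge(q,y)-\beta\|w\|-\alpha$ a.e. Take the supremum over $y\in\mathcal O$. Countably many $y$ suffice, since $\mathcal O$ is bounded and $q$ is essentially separably valued. We obtain
$$g:=L^*(t,\xi)+L(t,x_0)-\xi\cdot x_0\ \ge\ \rho|q|-\beta_0\|w\|-\alpha_0\quad\text{a.e.}$$
Also $g\ge0$, by the definition of $L^*$.

Choose $v=-\theta\beta_0\,\Xi^{-1}w/\|w\|$, with $v=0$ where $w=0$. Then $v\in N$, and $x=x_0+(Zv,v)$ satisfies
$$\xi\cdot(x-x_0)\le\theta\,(\rho|q|-\beta_0\|w\|)\le g+\theta\alpha_0.$$
In other words, $\xi\cdot x-L^*(t,\xi)\le L(t,x_0)+\theta\alpha_0$. By Lemma 1, the conjugate of $I$ on $Y$ satisfies $I^*(\xi)\ge\int L^*(t,\xi)\,dt$. Therefore
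$$\int\xi\cdot x\,dt-I^*(\xi)\le I(x_0)+\int\theta\alpha_0\,dt.$$

Thus for each $\xi\in Y^*$ this inequality holds at some point $x$ of $M=\{x_0+(Zv,v):v\in N\}$. The set $N$ is bounded, closed and convex in $L^p(U)$, so $M$ is convex and weakly compact in $Y$. Now 3° gives (4.2). ∎

**Necessity.** Let $x_0=(y_0,u_0)$ be optimal. Its cost is finite by (b) and (B), so Lemma 2 provides $\rho,\alpha_0,\beta_0$. For $(h,k)$ in the Banach space $W=L^\infty(E)\times E$ define
$$\Phi(a,u,h,k)=I(y_{a,u}+h,u)+\ell(a,y_{a,u}(T)+k),$$
$$V(h,k)=\inf\{\Phi(a,u,h,k):a\in E,\ u\in L^p(U)\}.$$
The function $\Phi$ is convex and lower semicontinuous, $V$ is convex, and $V(0)$ is the cost of $x_0$. Let $D=\{V<\infty\}$.

*Step 1. The convex cone generated by $D$ is $W$.*

We use an exponential weight, in the manner of Bielecki [4]:
$$\theta(t)^p=\exp\Big(-c\int_t^T\beta_0^p\,ds\Big),\qquad c>(2\|\zeta\|_{p'}/\rho)^p.$$
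Since $(\theta^p)'=c\,\theta^p\beta_0^p$, Hölder's inequality gives, for $v\in N$,
$$|\mathcal Kv(t)|\le\|\zeta\|_{p'}\Big(\int_0^t\theta^p\beta_0^p\,ds\Big)^{1/p}\le\frac\rho2\,\theta(t).$$
If $\|h\|_\infty\le\rho\theta(0)/2$, Lemma 2 therefore applies to $Zv=\mathcal Kv+h$. It yields $v$ with $I(y_0+\mathcal Kv+h,u_0+v)<\infty$. Taking $a=y_0(0)$ and $u=u_0+v$, we see that $(h,-\mathcal Kv(T))\in D$. Hence the cone projects onto $L^\infty(E)$.

By (B), $(0,k)\in D$ for all small $k$: use a pair realizing $(y_1,y_2)\in C_L$ in case (3.1), and one realizing $(y_1,y_2-k)\in C_L$ in case (3.2). So the cone also contains $\{0\}\times E$. Being closed under addition, it equals $W$.

*Step 2. $V$ has a subgradient at $0$.*

This is the usual category argument (cf. [13]). The sets
$$D_n=\{(h,k):\Phi(a,u,h,k)\le n\text{ for some }(a,u)\text{ with }|a|+\|u\|_p\le n\}$$
are closed, because $\Phi$ is weakly lower semicontinuous and $E\times L^p(U)$ is reflexive. Their union is $D$, so by Step 1 the sets $jD_n$, $j,n\ge1$, cover $W$. By Baire's theorem some $D_n$ contains a ball $Q$, with centre $e$, say. Step 1 gives $\varepsilon>0$ with $-\varepsilon e\in D$. By convexity, $V$ is bounded above on $(\varepsilon Q-\varepsilon e)/(1+\varepsilon)$, a ball about $0$. By 4° there exists
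$$(\lambda,-p_T)\in\partial V(0),\qquad\lambda\in L^\infty(E)^*,\quad p_T\in E^*.$$

*Step 3. The subgradient gives the dual arc.*

For $(a,v)\in E\times L^p(U)$ put $d=S(\cdot)a+\mathcal Kv$. By 5° there are $\eta\in E^*$ and $w\in L^{p'}(U^*)$ such that, for all $(a,v)$,
$$(p_T,d(T))-\lambda(d)=(\eta,a)+\int\langle w,v\rangle\,dt.\tag{4.3}$$
Let $z\in L^\infty(E)$ and $b\in E$. At the point $(y_0(0)+a,\ u_0+v,\ z-d,\ b-d(T))$, the inequality $\Phi\ge V(0)+\lambda(h)-(p_T,k)$ reads
$$\begin{aligned}I(y_0+z,u_0+v)&+\ell(y_0(0)+a,y_0(T)+b)\\&\ge V(0)+\lambda(z)+\int\langle w,v\rangle\,dt+(\eta,a)-(p_T,b).\end{aligned}$$
Taking first $(z,v)=0$ and then $(a,b)=0$, we get
$$(\eta,-p_T)\in\partial\ell(y_0(0),y_0(T)),\tag{4.4}$$
$$\lambda(z)+\int\langle w,v\rangle\,dt\le I(y_0+z,u_0+v)-I(x_0).\tag{4.5}$$

For $\|z\|_\infty\le\rho$, apply Lemma 2 with $\theta=|z|/\rho$ and the constant map $Zv=z$. Inserting the resulting $v$ in (4.5) gives
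$$\lambda(z)\le\int m|z|\,dt,\qquad m=1+\rho^{-1}(\alpha_0+\beta_0\|w\|)\in L^1(0,T).$$
By homogeneity this holds for all $z\in L^\infty(E)$. So $\lambda$ extends continuously to $L^1(m\,dt;E)$, and by 5° there is $q_0\in L^1(E^*)$ with $\lambda(z)=\int(q_0,z)\,dt$.

Define $p_0$ by (2.2). It satisfies (3.3) and has the required regularity, by Section 2. Comparing (4.3) with (2.4), we find $\eta=p_0(0)$ and $w=\Lambda^*\Pi^*p_0$. Thus (4.4) is (3.5).

Finally, (4.5) says that for $\xi=(q_0,w)$ the supremum in (4.1) is attained at $x_0$. The nonnegative function $L^*(t,\xi)+L(t,x_0)-\xi\cdot x_0$ therefore has integral zero. It vanishes a.e., which is (3.4).

**Sufficiency.** Assume (3.3)–(3.5) and let $(y,u)$ be admissible. Put $d=y-y_0$ and $v=u-u_0$, so that $d=S(\cdot)d(0)+\mathcal Kv$. By (3.4) and (3.5), the cost of $(y,u)$ is at least the cost of $(y_0,u_0)$ plus
$$\int\big[(q_0,d)+\langle\Lambda^*\Pi^*p_0,v\rangle\big]\,dt+(p_0(0),d(0))-(p_0(T),d(T)).$$
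This quantity is zero by (2.4), and Theorem 1 is proved. ∎
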